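\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Hhat}{\widehat{H}}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A canonical quantile for spatio-temporal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile regression for a process recorded at many locations calls for quantiles that do not cross, that agree across sets of locations, and whose level is a joint probability. Geometric quantiles have none of these properties. We prove that exactly one notion of quantile has all three and is also independent of units, stable under pooling of populations, and continuous in the distribution. It is indexed by a measure $a$ on the locations, and it is the field $q$ satisfying $\E[\ind\{Y(s)>q(s)\}/a(Y>q)]=1$ at every location $s$. It determines the joint distribution, commutes with increasing transformations of the margins, and extends to continuous random fields. Its kernel estimator never crosses and, for continuous fields, is consistent however fast the number $p$ of locations grows. For arbitrary spatial dependence we obtain finite-sample confidence bounds, simultaneous over locations, levels and covariate values, with no moment or mixing conditions. They attain the minimax rate, and estimation at every location from $n$ time-points is possible if and only if $p\log n/n\to0$.
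\end{abstract}

{\small\noindent\textbf{Key words and phrases:} Axiomatic characterization, multivariate quantiles, non-crossing, random fields, simultaneous confidence bounds.

\noindent\textbf{MSC2020 subject classifications:} Primary 62H05, 62G08; secondary 62G15, 62M30, 60G60.}

\section{Introduction}\label{sec:intro}

Many decisions in energy supply and environmental planning require a threshold at each of many locations, set high enough that a breach anywhere is unlikely under the prevailing conditions. At a single location the threshold is a conditional quantile, and the methods descending from \citet{KB78} estimate it. With many locations, one must first decide what the quantile of a random field is. Numerous definitions compete for this role \citep[see][]{Ser02}.

Our starting point is the work of \citet{DNR24}, who study household electricity demand through conditional geometric quantiles at a growing number of locations. They single out two structural requirements. Curves of different levels should not cross at any location, and the quantile computed on a set of locations should restrict to the quantile computed on a subset. They also seek inference that holds simultaneously over space and covariates. They argue that geometric quantiles meet the two requirements, but we show in Section~\ref{sec:framework} that both fail already for bivariate normal distributions. This leaves the question of whether any quantile that reflects the joint distribution can meet them.

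The established approaches do not answer it. Geometric quantiles \citep{Cha96} extend to function spaces and to regression \citep{CC14,CC19}, and the associated distribution function can be estimated at a dimension-free rate \citep{GYK26}, but their level is not a probability. Quantiles based on optimal transport \citep{CCG16,HBCM21} control probability content. They are gradients of convex functions, a form of monotonicity that does not order the curves location by location. Partial orders enter the definitions of \citet{BW11} and \citet{HK18}, but the quantile points of the former need not be monotone in the level, and the quantiles of the latter are sets. Simultaneous bands \citep{Ber88,LR23} control joint coverage and then select one threshold field by a balance criterion. Finally, marginal quantiles meet both requirements but ignore spatial dependence.

In this paper we show that the question has exactly one answer. We add the requirement that the level be the probability of a breach somewhere, together with three standard regularity properties, and prove that a unique quantile satisfies the six (Theorem~\ref{thm:main}). We call it the \emph{harmonic quantile}. Axiomatic characterizations are known for univariate quantiles \citep{Chm09}, but we are not aware of an earlier appearance of this quantile or of its characterization. We then carry out the regression programme for it. The quantile exists for continuous random fields and is the limit of its versions on finite grids. Its kernel estimator is consistent with no restriction on the size of the grid. Without any spatial regularity, it has finite-sample simultaneous confidence bounds of optimal order.

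Several ingredients have antecedents. Weighting an event by the reciprocal size of the cluster containing it is the harmonic mean formula of \citet{Ald89}. For a fixed threshold field, our equation, read as an equation for the index, is the first-order condition of the Nash product rule of social choice \citep{BMS05}. \citet{GN14} characterized that rule by conditions that include reinforcement, continuity and a core property; see the account in \citet[Section~2]{Bra22}. Theirs is the closest result to the uniqueness half of Theorem~\ref{thm:main}. It concerns a rule whose input is a distribution of subsets. Here the input is a distribution on $\R^p$, the thresholds are the unknowns, and it is a conclusion that only the exceedance sets matter. Our comparison arguments follow the theory of inverse-isotone maps \citep{Rhe70,BGH13}. No result of \citet{DNR24} is used.

The paper is organized as follows. Section~\ref{sec:framework} states the requirements and the characterization. Section~\ref{sec:estimation} introduces the estimator and an algorithm for it. Section~\ref{sec:asymptotics} treats grids that become dense, and Section~\ref{sec:inference} gives confidence bounds, their optimality, and tests. All proofs are in Section~\ref{sec:proofs}.

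\section{A framework for spatial quantiles}\label{sec:framework}

We suppress time and covariates for now. Let $\Scal$ be a finite set of $p$ locations and $Y=(Y(s))_{s\in\Scal}$ a random vector. Inequalities and products of vectors are taken location by location.

We first verify the two failures mentioned above. If $Y$ is a centered nondegenerate normal vector in $\R^2$, its geometric $u$-quantile is $A^{-1}u+o(\|u\|)$ as $u\to0$, where $A=\E[(I-YY^{\intercal}/\|Y\|^2)/\|Y\|]$ is the Hessian of $q\mapsto\E\|Y-q\|$ at the origin. For a standard normal vector, $A=\sqrt{\pi/8}\,I$, whereas the corresponding constant for one coordinate is $\sqrt{2/\pi}$. So restriction to a subset fails, even for $u=(u_1,0)$. Next let $Y=Z_1v+\epsilon Z_2w$, with $Z_1,Z_2$ independent standard normal, $v=(2,-1)/\sqrt5$ and $w=(1,2)/\sqrt5$. The eigenvalues of $A$ along $v$ and $w$ are
\[
A_v=\E\frac{\epsilon^2Z_2^2}{(Z_1^2+\epsilon^2Z_2^2)^{3/2}}\le\sqrt{2/\pi},
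\qquad
A_w=\E\frac{Z_1^2}{(Z_1^2+\epsilon^2Z_2^2)^{3/2}}\longrightarrow\infty\quad(\epsilon\to0).
\]
The second coordinate of $A^{-1}(1,1)^{\intercal}$ is $6/(5A_w)-1/(5A_v)$, which is negative for small $\epsilon$. With the index $u=(2\tau-1)(1,1)/\sqrt2$ of \citet{DNR24} and $\tau$ slightly above $1/2$, the quantile therefore lies below the median at the second location.

To formulate what is wanted, we replace the univariate exceedance probability by a measure. A \emph{budget} is a nonnegative measure $a=(a_s)$ on $\Scal$ with total mass $|a|\in(0,1)$. The mass is the tolerated risk, and $a$ says how it is spread over space. Call a law on $\R^\Scal$ \emph{regular} if its marginal distribution functions are continuous and its support is $\R^\Scal$. Call it \emph{admissible} if it is the law of $Z\circ f=(Z(f(s)))_{s\in\Scal}$, where $Z$ is regular on a finite set $\Scal'$ and $f:\Scal\to\Scal'$. Thus an admissible law is a regular one in which some locations may be recorded more than once.

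A \emph{quantile system} assigns a vector $Q_Y(a)\in\R^{\supp a}$ to every finite $\Scal$, every admissible law of $Y$, and every budget $a$. We consider the following requirements.

\begin{enumerate}[label=(Q\arabic*)]
\item\label{Q1} \emph{Calibration.} $\prob(Y\le Q_Y(a)\text{ on }\supp a)=1-|a|$.
\item\label{Q2} \emph{Non-crossing.} If $a\le a'$, then $Q_Y(a)\ge Q_Y(a')$ on $\supp a$.
\item\label{Q3} \emph{Consistency.} If $Z$ is admissible on $\Scal'$ and $f:\Scal\to\Scal'$, then $Q_{Z\circ f}(a)=Q_Z(f_*a)\circ f$ on $\supp a$, where $f_*a$ is the image measure.
\item\label{Q4} \emph{Independence of units.} $Q_{cY+m}(a)=c\,Q_Y(a)+m$ for $c\in(0,\infty)^\Scal$ and $m\in\R^\Scal$.
\item\label{Q5} \emph{Pooling.} If two regular laws have the same quantile at $a$, their mixtures have that quantile too.
\item\label{Q6} \emph{Continuity.} If $Y_k\to Y$ in law, all being admissible, then $Q_{Y_k}(a)\to Q_Y(a)$.
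\end{enumerate}

Requirement \ref{Q3} says that labels are irrelevant, that a location with no budget may be dropped, and that two copies of a location may be merged by adding their budgets. Requirement \ref{Q5} is the convex level set property \citep[cf.][]{Gne11}. It holds for any quantity defined as the unique minimizer of an expected loss or the unique root of an estimating equation.

For sets $D,E\subseteq\Scal$, and with $0/0=0$, define the \emph{score} of $s$ and the \emph{share} of $D$ by
\[
\psi^a_s(E)=\frac{\ind\{s\in E\}}{a(E)},\qquad
\varphi_a(D\mid E)=\frac{a(D\cap E)}{a(E)}.
\]
We write $\{Y>q\}$ for the random set $\{s\in\supp a:Y(s)>q(s)\}$. The following is our main result.

\begin{theorem}\label{thm:main}
For every admissible $Y$ and every budget $a$, the equations
\begin{equation}\label{eq:H}
\E\left[\frac{\ind\{Y(s)>q(s)\}}{a(\{Y>q\})}\right]=1,\qquad s\in\supp a,
\end{equation}
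have a unique solution $q=H_Y(a)$. The system $H$ satisfies \ref{Q1}--\ref{Q6}, and it is the only quantile system that does.
\end{theorem}

Equation \eqref{eq:H} has a direct reading. Whenever the thresholds are breached, choose one of the breaching locations with probability proportional to its budget. Then location $s$ is chosen with overall probability exactly $a_s$. Equivalently, $\prob(Y(s)>q(s))$ is the harmonic mean of $a(\{Y>q\})$ given a breach at $s$, which explains the name. If all locations are copies of one variable, $H_Y(a)$ is its ordinary $(1-|a|)$-quantile. If they are independent and $a$ is uniform, it consists of the marginal quantiles of order $(1-|a|)^{1/p}$.

Two familiar constructions each miss a single requirement. The marginal $(1-|a|)$-quantiles satisfy all but \ref{Q1}. The calibrated band with equal marginal exceedance probabilities on $\supp a$, balanced in the sense of \citet{Ber88}, satisfies all but \ref{Q2}.

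\section{Nonparametric estimation of harmonic quantiles}\label{sec:estimation}

Empirical laws have atoms, so we first extend the definition to all laws. Let $F_s$ be the distribution function of $Y(s)$, let $V$ be uniform on $(0,1)$ and independent of $Y$, and put
\[
U(s)=F_s(Y(s)-)+V\{F_s(Y(s))-F_s(Y(s)-)\}.
\]
Each $U(s)$ is uniform on $(0,1)$, and $Y(s)=F_s^{-1}(U(s))$ almost surely \citep{Rus09}.

\begin{lemma}\label{lem:least}
For every law and every budget $a$, the set of $\tau\in[0,1]^{\supp a}$ such that $\E\psi_s^a(\{U>\tau\})\le1$ for all $s\in\supp a$ has a least element $\tau(a)$. At $\tau(a)$ all these inequalities are equalities, and $a_s\le1-\tau_s(a)\le|a|$. If $a\le a'$, then $\tau(a)\ge\tau(a')$ on $\supp a$.
\end{lemma}

We define $H_Y(a)(s)=F_s^{-1}(\tau_s(a))$. The random set $\widetilde E=\{U>\tau(a)\}$ then satisfies
\begin{equation}\label{eq:ties}
\{Y>H_Y(a)\}\subseteq\widetilde E\subseteq\{Y\ge H_Y(a)\},\qquad
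\E\psi^a_s(\widetilde E)=1,\qquad
\E\varphi_a(D\mid\widetilde E)=a(D)
\end{equation}
for $s\in\supp a$ and $D\subseteq\Scal$. Taking $D=\Scal$ gives $\prob(\widetilde E\ne\emptyset)=|a|$. If the margins are continuous, $H_Y(a)$ solves \eqref{eq:H}, so the notation agrees with Theorem~\ref{thm:main}.

Now suppose that a covariate $X_i\in\chi\subseteq\R^d$ and a field $Y_i$ are recorded at time-points $i=1,\dots,n$. Our only assumption on the temporal structure is the following.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} There are a filtration $(\Fcal_i)$ and a probability kernel $(P_x)_{x\in\chi}$ such that $X_i$ is $\Fcal_{i-1}$-measurable, $Y_i$ is $\Fcal_i$-measurable, and $Y_i$ has conditional law $P_{X_i}$ given $\Fcal_{i-1}$.
\end{enumerate}

This includes the location-scale model of \citet{DNR24}. The covariate may be nonstationary, and it may contain time itself or lagged responses. Let $K:\R^d\to[0,1]$ be a measurable kernel vanishing outside the closed unit ball, let $b>0$, and put
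\[
w_i(x)=K\Bigl(\frac{X_i-x}{b}\Bigr),\qquad N(x)=\sum_{i=1}^nw_i(x),\qquad
\widehat P_x=\frac1{N(x)}\sum_{i=1}^nw_i(x)\,\delta_{Y_i}.
\]
The target $H(a\mid x)$ is the harmonic quantile of $P_x$. The estimator $\Hhat(a\mid x)$, defined when $N(x)>0$, is that of $\widehat P_x$.

\subsection{Estimation algorithm}

The quantile can be computed by iterative reweighting. Each step finds one weighted univariate quantile per location, and no matrix is inverted.

\begin{lemma}\label{lem:algorithm}
Put $\tau^{(0)}=0$. For $s\in\supp a$, let $\tau_s^{(k+1)}$ be the unique $t\in(0,1)$ such that
\begin{equation}\label{eq:iteration}
\E\left[\frac{\ind\{U(s)>t\}}{a(\{s\}\cup\{U>\tau^{(k)}\})}\right]=1.
\end{equation}
Then, for every law, $\tau^{(k)}$ increases to $\tau(a)$.
\end{lemma}

\subsection{Key properties}

\begin{proposition}\label{prop:properties}
For every law, including $\widehat P_x$, harmonic quantiles satisfy \ref{Q2} and commute with increasing homeomorphisms of $\R$ applied separately at each location. If $Y$ is regular, $H_Y$ is a bijection from the budgets with support $\Scal$ onto $\R^\Scal$, and
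\[
\prob(Y\le q)=1-|H_Y^{-1}(q)|,\qquad q\in\R^\Scal.
\]
In particular, distinct regular laws have distinct harmonic quantile functions.
\end{proposition}

In one dimension, the value of a distribution function at a point tells on which side of that point a quantile lies. The next lemma shows that this survives in every dimension. It takes the place of Hessian bounds and Taylor expansions in Section~\ref{sec:inference}.

\begin{lemma}\label{lem:comparison}
Let $\nu$ be a probability measure with support $\Scal$, let $\alpha\in(0,1)$, and let $q\in\R^\Scal$. Let $Y$ have any law with $\prob(Y(s)=q(s))=0$ for all $s$. If $\E\psi_s^\nu(\{Y>q\})<\alpha$ for all $s$, then $H_Y(\alpha\nu)\le q$. If $\E\psi_s^\nu(\{Y>q\})>\alpha$ for all $s$, then $H_Y(\alpha\nu)\ge q$.
\end{lemma}

\section{Asymptotic results}\label{sec:asymptotics}

In this section $\Scal$ is a compact metric space and the fields take values in $C(\Scal)$ with the supremum norm. A budget is a Borel measure of mass in $(0,1)$. A finitely supported budget represents a grid, and its harmonic quantile uses only the values on that grid.

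\subsection{Assumptions}

\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} The law of $Y$ has support $C(\Scal)$.
\item\label{B2} The total variation distance $\kappa(\eta)$ between the laws of $Y$ and $Y+\eta$ tends to $0$ as the constant $\eta$ tends to $0$.
\end{enumerate}

Both conditions hold for a continuous Gaussian field whose Cameron--Martin space is dense in $C(\Scal)$ and contains the constants, such as a Mat\'ern field on a compact subset of the plane. Condition \ref{B2} also holds for any field with an independent additive common effect that has a density. It implies continuous margins, since one atom would produce uncountably many.

\subsection{The quantile of a continuous field and its estimation}

\begin{theorem}\label{thm:field}
Let $Y$ satisfy \ref{B1} and \ref{B2}, and let $a$ be a budget.
\begin{enumerate}[label=(\roman*)]
\item With the convention $1/0=\infty$, there is a Borel function $H_Y(a)$, unique up to $a$-null sets, that solves \eqref{eq:H} for $a$-almost every $s$. It satisfies $\prob(Y\le H_Y(a)\ a\text{-a.e.})=1-|a|$. If $a\le a'$, then $H_Y(a)\ge H_Y(a')$ $a$-a.e.
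\item Let $Y_k$ be any random elements of $C(\Scal)$ converging in law to $Y$. Let $a_k$ be finitely supported budgets converging weakly to $a$, and put $q_k=H_{Y_k}(a_k)$. Then, for every bounded continuous $g$ on $\Scal\times\R$,
\begin{equation}\label{eq:graph}
\int g(s,q_k(s))\,da_k(s)\longrightarrow\int g(s,H_Y(a)(s))\,da(s),
\end{equation}
and $\prob(Y\le q_k\text{ on }\supp a_k)\to1-|a|$.
\end{enumerate}
\end{theorem}

Statement \eqref{eq:graph} is weak convergence of the graphs, the analogue of convergence in measure for functions defined on different grids. Since the laws of the $Y_k$ are otherwise arbitrary, they may be empirical laws.

\begin{theorem}\label{thm:consistency}
Assume \ref{A1}. Suppose that $x'\mapsto P_{x'}$ is weakly continuous at $x$, that $P_x$ satisfies \ref{B1} and \ref{B2}, that $b=b_n\to0$, and that $N(x)\to\infty$ in probability. Let $a_n$ be finitely supported budgets converging weakly to a budget $a$, and put $\hat q_n=\Hhat(a_n\mid x)$. Then, for every bounded continuous $g$, in probability,
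\[
\int g(s,\hat q_n(s))\,da_n(s)\to\int g(s,H(a\mid x)(s))\,da(s),
\qquad
P_x\{y:y\le\hat q_n\text{ on }\supp a_n\}\to1-|a|.
\]
\end{theorem}

No relation between the number of locations and the number of time-points is required. The second limit says that the estimated thresholds have the correct joint coverage for a future field.

\section{Statistical inference: simultaneous bounds and tests}\label{sec:inference}

We return to $p$ locations with arbitrary dependence. Fix a probability measure $\nu$ on $\Scal$ with $\nu_{\min}=\min_s\nu_s>0$, and an interval $I=[\alpha_0,\alpha_1]\subset(0,1)$. Abbreviate $H(\alpha\nu\mid x)$ to $H(\alpha\mid x)$, and similarly for $\Hhat$. Smoothing bias is measured on the scale of probabilities.

\begin{enumerate}[label=(A\arabic*),start=2]
\item\label{A2} Each $P_x$ has continuous margins. There is $\beta\in[0,1]$ such that, for all $x,x'\in\chi$ with $\|x-x'\|\le b$, all $\alpha\in I$ and all $s\in\Scal$,
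\[
\alpha e^{-\beta}\le\int\psi_s^\nu(\{y>H(\alpha\mid x)\})\,dP_{x'}(y)\le\alpha e^{\beta}.
\]
\end{enumerate}

The integral equals $\alpha$ when $x'=x$. For $p=1$, \ref{A2} bounds the oscillation in $x$ of the conditional survival function. In general the inequalities hold if $P_{x'}\le e^\beta P_x$ whenever $\|x-x'\|\le b$. For example, if the covariate acts on the field only through a latent factor whose conditional log-density is uniformly H\"older in $x$, then $\beta$ does not depend on $p$.

\subsection{Simultaneous confidence bounds}

Let $\chi_m\subseteq\chi$ be a deterministic set of $m$ points, and suppose that each $x\in\chi$ is assigned a point $x^\circ\in\chi_m$ with $\|x-x^\circ\|\le b$.

\begin{theorem}\label{thm:bounds}
Assume \ref{A1} and \ref{A2}. Let $\epsilon,\delta\in(0,1]$, and put $r=2\beta+3\epsilon$ and $\ell=2+\epsilon^{-1}\log(\alpha_1/\alpha_0)$. With probability at least $1-\delta$, the inequalities
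\begin{align}
\Hhat(\alpha e^{r}\mid x^\circ)&\le H(\alpha\mid x)\le\Hhat(\alpha e^{-r}\mid x^\circ),\label{eq:band}\\
H(\alpha e^{r}\mid x)&\le\Hhat(\alpha\mid x^\circ)\le H(\alpha e^{-r}\mid x)\label{eq:accuracy}
\end{align}
hold at all locations, for all $\alpha$ with $\alpha e^{\pm r}\in I$, and for all $x\in\chi$ such that
\begin{equation}\label{eq:N}
N(x^\circ)\ge\frac{11\log(2pm\ell/\delta)}{\alpha_0\,\nu_{\min}\,\epsilon^2}.
\end{equation}
\end{theorem}

The bounds \eqref{eq:band} extend the classical interval between two order statistics. They require a bound on the bias $\beta$, but no density, covariance or long-run variance has to be estimated. By \eqref{eq:accuracy} and calibration, a future field drawn from $P_x$ breaches the estimated thresholds with probability between $\alpha e^{-r}$ and $\alpha e^r$.

\subsection{The admissible number of locations}

Let the pairs $(X_i,Y_i)$ be independent, with $X_i$ uniform on $\chi=[0,1]^d$, and let $\nu$ be uniform. Fix $\alpha\in(0,1/4)$, $\gamma\in(0,1]$ and $L>0$. Let $\mathcal C_p$ be the class of kernels $(P_x)$ on $\R^p$ with continuous margins such that $P_{x'}\le\exp(L\|x-x'\|^\gamma)P_x$ for all $x,x'$. We measure the error of an estimator $\hat q$ by
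\[
\Delta(\hat q)=\inf\bigl\{r\in(0,\log2]:\ H(\alpha e^r\mid x)\le\hat q(x)\le H(\alpha e^{-r}\mid x)\text{ for all }x\in\chi\bigr\},
\]
with $\inf\emptyset=\infty$. Like the quantile itself, this loss does not depend on the marginal scales.

\begin{theorem}\label{thm:minimax}
Let $p=p_n\ge1$ be any sequence and $r_n=(p\log n/n)^{\gamma/(2\gamma+d)}$. There are $c,C>0$, depending only on $\alpha,\gamma,L,d$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Suppose $r_n\to0$. Take $K$ to be the indicator of the unit ball, $b=r_n^{1/\gamma}$, and $\chi_m$ a grid of spacing $b/\sqrt d$. Then $\hat q(x)=\Hhat(\alpha\mid x^\circ)$ satisfies $\sup_{\mathcal C_p}\prob(\Delta(\hat q)>Cr_n)\to0$.
\item For all large $n$, every estimator satisfies $\sup_{\mathcal C_p}\prob(\Delta(\hat q)\ge c\min\{r_n,1\})\ge1/2$.
\end{enumerate}
\end{theorem}

Thus uniformly consistent estimation at all locations is possible over $\mathcal C_p$ exactly when $p\log n/n\to0$. The lower bound uses independent locations. Theorem~\ref{thm:consistency} avoids this restriction by using spatial continuity and a mode of convergence that averages over space.

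\subsection{Two tests}

Theorem~\ref{thm:bounds} gives finite-sample tests of homogeneity. Consider only the pairs $(\alpha,x)$ that it covers. Reject the hypothesis that $H(\alpha\mid x)(s)$ does not depend on $s$ if, for some $(\alpha,x)$, two locations have disjoint intervals in \eqref{eq:band}. Reject the hypothesis that it does not depend on $x$ if, for some $(\alpha,s)$, two covariate values have disjoint intervals. Taking the covariate to be time gives a test of temporal homogeneity. The probability of any false rejection is at most $\delta$.

\section{Proofs}\label{sec:proofs}

We use the following observation throughout. Since $x/(x+y)$ increases in $x$ and decreases in $y$,
\begin{equation}\label{eq:share}
E\cap D\supseteq E'\cap D\ \text{ and }\ E\setminus D\subseteq E'\setminus D
\quad\Longrightarrow\quad\varphi_a(D\mid E)\ge\varphi_a(D\mid E').
\end{equation}
It applies in particular to $E=\{Y>q\}$, $E'=\{Y>q'\}$ and $D=\{q<q'\}$.

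\begin{proof}[Proof of Lemma~\ref{lem:least}]
Put $G_s(\tau)=\E\psi_s^a(\{U>\tau\})$. This function is continuous because the margins of $U$ are uniform. It is nondecreasing in every coordinate other than $\tau_s$, because raising such a coordinate can only shrink the denominator. The set $T=\{\tau:G_s(\tau)\le1\text{ for all }s\}$ is compact and contains the vector of ones. It is closed under minima: if $\tau,\tau'\in T$ and, say, $\tau_s\le\tau'_s$, then $G_s(\tau\wedge\tau')\le G_s(\tau)\le1$. Hence a minimizer $\tau$ of $\sum_s\tau_s$ over $T$ is its least element.

For every $s$ we have
\[
(1-\tau_s)/|a|\le G_s(\tau)\le(1-\tau_s)/a_s,
\]
so $\tau_s>0$. If $G_s(\tau)<1$, we could lower $\tau_s$ slightly and remain in $T$. Thus $G_s(\tau)=1$, and the display gives the stated bounds.

If $a\le a'$, extend $\tau(a)$ by the value $1$ to $\supp a'$. The exceedance set is unchanged, and its $a'$-mass is at least its $a$-mass. The extended vector therefore satisfies the inequalities for $a'$ and dominates $\tau(a')$.
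\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:algorithm}]
The left side of \eqref{eq:iteration} is continuous and strictly decreasing in $t$, from a value at least $1/|a|$ to $0$, so the update is well defined. Raising $\tau^{(k)}$ raises that side and hence raises the root. The update is therefore order preserving, and $\tau(a)$ is a fixed point. By induction, $\tau^{(k)}\le\tau^{(k+1)}\le\tau(a)$. By dominated convergence the limit satisfies $G_s=1$ for all $s$, so it equals $\tau(a)$ by minimality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Put $h=H_Y(\alpha\nu)$ and $E=\{Y>q\}$, and take $\widetilde E$ from \eqref{eq:ties}. Shares do not change when the measure is rescaled, so $\E\varphi_\nu(D\mid\widetilde E)=\alpha\nu(D)$.

For $D=\{h>q\}$ we have $E\cap D\supseteq\widetilde E\cap D$ and $E\setminus D\subseteq\widetilde E\setminus D$. By \eqref{eq:share},
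\[
\sum_{s\in D}\nu_s\,\E\psi_s^\nu(E)=\E\varphi_\nu(D\mid E)\ge\alpha\nu(D).
\]
Under the first hypothesis this forces $D=\emptyset$. For $D=\{h<q\}$ both inclusions are reversed almost surely, because $Y(s)\ne q(s)$. The inequality is then reversed, and the second hypothesis forces $D=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the solution is unique.} A solution exists by \eqref{eq:ties}. Subvectors of regular vectors are regular, so we may assume $\supp a=\Scal$. Let $Y$ be regular, and suppose that $q,q'$ are solutions with $D=\{q<q'\}\ne\emptyset$. By \eqref{eq:share},
\[
\varphi_a(D\mid\{Y>q\})\ge\varphi_a(D\mid\{Y>q'\}),
\]
and both sides have expectation $a(D)$. But with positive probability $Y<q'$ everywhere and $Y>q$ on $D$. On that event the left side is positive and the right side is zero, a contradiction.

Now let $Y=Z\circ f$ with $Z$ regular and $f$ onto, and let $q$ be a solution. If $f(s)=f(s')$ and $q(s)<q(s')$, the left sides of \eqref{eq:H} at $s$ and $s'$ differ by at least $\prob(q(s)<Y(s)\le q(s'))>0$. Hence $q=\tilde q\circ f$ for some $\tilde q$. Then $a(\{Y>q\})=f_*a(\{Z>\tilde q\})$, so $\tilde q$ is the unique solution for $Z$ and $f_*a$.

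\smallskip\noindent\emph{Step 2: $H$ satisfies the requirements.} Property \ref{Q1} is \eqref{eq:ties} with $D=\Scal$, and \ref{Q2} follows from Lemma~\ref{lem:least}. In each of \ref{Q3}--\ref{Q5}, the asserted value solves \eqref{eq:H}, so Step~1 applies. For \ref{Q6}, put $q_k=H_{Y_k}(a)$. The bounds $a_s\le\prob(Y_k(s)>q_k(s))\le|a|$ and tightness show that $(q_k)$ is bounded. If $q_k\to q$ along a subsequence, then $Y_k-q_k\to Y-q$ in law along it. The limit puts no mass on the coordinate hyperplanes, so $q$ solves \eqref{eq:H} and equals $H_Y(a)$.

\smallskip\noindent\emph{Step 3: level sets of an arbitrary system.} Let $Q$ satisfy \ref{Q1}--\ref{Q6}. By \ref{Q3}, it suffices to prove $Q=H$ for regular laws and budgets of full support. For such a budget $a$, let $\Lcal_a(q)$ be the weak closure of the set of regular laws with $Q(a)=q$. This set has three properties.
\begin{enumerate}[label=(\alph*)]
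\item It is closed and, by \ref{Q5}, convex. It therefore contains every mixture of a measurable family of its members, since by the law of large numbers such a mixture is a weak limit of finite averages.
\item By \ref{Q4}, $\Lcal_a(q)$ is the translate by $q$ of $\Lcal_a(0)$, and $\Lcal_a(0)$ is invariant under $y\mapsto cy$ for $c\in(0,\infty)^\Scal$.
\item An admissible law lies in $\Lcal_a(q)$ if and only if its quantile $Q(a)$ is $q$. Necessity is \ref{Q6}. For sufficiency, add independent normal noise with variance tending to zero. The resulting laws are regular, their quantiles tend to $q$ by \ref{Q6}, and vanishing translations make these quantiles equal to $q$.
\end{enumerate}

For $B\subseteq\Scal$, let $O_B$ be the open orthant in which the coordinates in $B$ are positive and the others are negative. Call a law \emph{exclusive at $q$} if it gives mass $a_s$ to $q+O_{\{s\}}$ for each $s$, and mass $1-|a|$ to $q+O_\emptyset$.

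\smallskip\noindent\emph{Step 4: every law exclusive at $q$ lies in $\Lcal_a(q)$.} Take $q=0$, and let $Y$ be exclusive. Since $\Lcal_a(0)$ is closed, we may assume that the support of $Y$ contains all of these $p+1$ orthants. Let $Y_k\to Y$ in law with $Y_k$ regular, and put $q_k=Q_{Y_k}(a)$. Apply \ref{Q2} to the budgets $a_s\delta_s\le a$, and \ref{Q1} to the first of them. This gives
\[
\prob(Y_k(s)>q_k(s))\ge a_s.
\]
As $\prob(Y(s)\ge\eta)<a_s$ for every $\eta>0$, the portmanteau theorem yields $\limsup_kq_k(s)\le0$ for every $s$. Suppose that $q_k(s)\le-\eta<0$ for some $s$ along a subsequence. Then \ref{Q1} and the portmanteau theorem give
\[
1-|a|\le\prob(Y\le0,\ Y(s)\le-\eta)<\prob(Y\in O_\emptyset)=1-|a|,
\]
which is absurd. Hence $q_k\to0$, and the laws of $Y_k-q_k$ show that the law of $Y$ lies in $\Lcal_a(0)$.

\smallskip\noindent\emph{Step 5: one joint exceedance.} Let $B\ne\emptyset$, $y\in O_B$ and $t>0$. Let $z^\emptyset$ have coordinates $-ty(s)$ for $s\in B$ and $-t$ for $s\notin B$. For $j\notin B$, let $z^j$ be $z^\emptyset$ with its $j$th coordinate changed to $t$. We claim that
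\begin{equation}\label{eq:block}
a(B)\,\delta_y+\sum_{j\notin B}a_j\,\delta_{z^j}+(1-|a|)\,\delta_{z^\emptyset}\ \in\ \Lcal_a(0).
\end{equation}
By (b) we may divide each coordinate $s\in B$ by $y(s)$. The coordinates in $B$ then coincide at every atom. The law becomes that of $Z\circ f$, where $f$ collapses $B$ to one location and $Z$ is exclusive at $0$ for the budget $f_*a$. By Step~4, $Z$ is a limit in law of regular $Z_k$ with $Q_{Z_k}(f_*a)=0$. By \ref{Q3} and (c), the laws of $Z_k\circ f$ lie in $\Lcal_a(0)$, and so does their limit.

\smallskip\noindent\emph{Step 6: conclusion.} Let $P$ be regular. Translate it so that $H_P(a)=0$, put $q=Q_P(a)$, and fix $R>\max_s|q(s)|$. Call a law \emph{remote} if its margins are continuous and all its coordinates exceed $R$ in absolute value. A remote law that is exclusive at $0$ is also exclusive at $q$.

For $B\ne\emptyset$, average \eqref{eq:block} over $y\sim P(\cdot\mid O_B)$ and
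\[
t=(1+v)R\max\Bigl\{1,\max_{s\in B}1/y(s)\Bigr\},
\]
with $v$ uniform on $(0,1)$ and independent of $y$. By (a),
\[
\mu_B=a(B)\,P(\cdot\mid O_B)+\sum_{j\notin B}a_jM_{B,j}+(1-|a|)M_{B,\emptyset}\ \in\ \Lcal_a(0),
\]
where $M_{B,j}$ and $M_{B,\emptyset}$ are remote laws on $O_{\{j\}}$ and $O_\emptyset$. Choose also remote laws $M_{\emptyset,j}$ on $O_{\{j\}}$, and put
\[
\mu_\emptyset=P(\cdot\cap O_\emptyset)+\sum_{j\in\Scal}a_jM_{\emptyset,j}.
\]
Since $H$ is calibrated, $P(O_\emptyset)=1-|a|$. So $\mu_\emptyset$ is exclusive at $0$ and lies in $\Lcal_a(0)$.

Set $\lambda_B=P(O_B)/a(B)$ and $\Lambda=\sum_{B\ne\emptyset}\lambda_B$. Equation \eqref{eq:H} says precisely that $\sum_{B\ni j}\lambda_B=1$ for every $j$. We can write
\[
\mu_\emptyset+\sum_{B\ne\emptyset}\lambda_B\mu_B=P+\Lambda M,
\]
where $\Lambda M$ collects the remote terms. Its mass on $O_\emptyset$ is $(1-|a|)\Lambda$, and its mass on $O_{\{j\}}$ is
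\[
a_j\Bigl(1+\sum_{B\ne\emptyset,\ B\not\ni j}\lambda_B\Bigr)=a_j\Lambda.
\]
Thus $M$ is a remote law that is exclusive at $0$, and hence at $q$.

The law $P'=(P+\Lambda M)/(1+\Lambda)$ is a mixture of the $\mu_B$, so $P'\in\Lcal_a(0)$. It is also a mixture of $P\in\Lcal_a(q)$ and $M\in\Lcal_a(q)$, so $P'\in\Lcal_a(q)$. Since $P'$ is regular, (c) gives $q=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:properties}]
Non-crossing follows from Lemma~\ref{lem:least}. Increasing homeomorphisms leave $U$ unchanged and commute with marginal quantiles, which gives the equivariance.

Let $Y$ be regular, fix $q$, and put $\pi_B=\prob(\{Y>q\}=B)>0$. Read as equations in $a\in(0,\infty)^\Scal$, \eqref{eq:H} states that $a$ is a critical point of
\[
\sum_{B\ne\emptyset}\pi_B\log a(B)-|a|.
\]
The singleton terms make this function strictly concave, and it tends to $-\infty$ at the boundary and at infinity. It therefore has exactly one critical point. Multiplying \eqref{eq:H} by $a_s$ and summing gives $|a|=1-\pi_\emptyset<1$, so this point is a budget and $\prob(Y\le q)=1-|a|$.
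\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Take $Y_k$, $a_k$ and $q_k$ as in (ii). Such sequences always exist, with $Y_k=Y$, so the construction below also proves existence in (i). By Skorokhod's theorem we may assume $\|Y_k-Y\|\to0$ almost surely. Let $E_k$ be the random set in \eqref{eq:ties} for $Y_k$ and $a_k$, and put $W_k=a_k(E_k)$.

\smallskip\noindent\emph{Step 1: small exceedance sets are rare.} We show that
\begin{equation}\label{eq:small}
\lim_{\delta\downarrow0}\ \limsup_{k\to\infty}\ \prob(0<W_k<\delta)=0.
\end{equation}
Fix $\eta>0$. Partition $\Scal$ into a finite number $J$ of cells such that, with probability at least $1-\eta$, the oscillation of $Y$ on every cell is at most $\eta$. For $s\in\supp a_k$, let $A_k(s)$ be the set of grid points $s'$ in the cell of $s$ with $q_k(s')\le q_k(s)$. Put $D_k=\{s\in\supp a_k:a_k(A_k(s))<\delta\}$. The part of $D_k$ in a given cell is contained in $A_k(s^*)$, where $s^*$ maximizes $q_k$ over that part. Hence $a_k(D_k)\le J\delta$, and by \eqref{eq:ties},
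\[
\prob(\emptyset\ne E_k\subseteq D_k)\le\E\varphi_{a_k}(D_k\mid E_k)\le J\delta.
\]

Suppose now that $W_k<\delta$, that $E_k$ contains some $s\notin D_k$, that $\|Y_k-Y\|<\eta$, and that the oscillations are at most $\eta$. For $s'\in A_k(s)$ we have $Y(s')+2\eta>Y_k(s)\ge q_k(s)\ge q_k(s')$. Also $\{Y-\eta>q_k\}\subseteq E_k$. Therefore
\[
a_k(\{Y-\eta>q_k\})<\delta\le a_k(\{Y+2\eta>q_k\}).
\]
Let $\mathcal A=\{y:a_k(\{y>q_k\})\ge\delta\}$. This set is increasing, so the displayed event has probability $\prob(Y+2\eta\in\mathcal A)-\prob(Y-\eta\in\mathcal A)\le\kappa(3\eta)$. The $\limsup$ in \eqref{eq:small} is thus at most $J\delta+\eta+\kappa(3\eta)$. Let $\delta\to0$ and then $\eta\to0$.

\smallskip\noindent\emph{Step 2: a limiting equation.} Let $\Gamma_k$ be the image of $a_k$ under $s\mapsto(s,q_k(s))$. We have $\prob(Y_k(s)>q_k(s))\le\sup_j|a_j|<1$, and $(Y_k)$ is tight, so the $q_k$ are uniformly bounded below. Also
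\[
a_k(\{q_k>M\})=\E\varphi_{a_k}(\{q_k>M\}\mid E_k)\le\prob(\|Y_k\|>M).
\]
So $(\Gamma_k)$ is tight. Pass to a subsequence converging weakly to a measure $\Gamma$ on $\Scal\times\R$. Its first marginal is $a$.

For bounded continuous $g\ge0$, put
\[
I_k(g)=\int_{E_k}g(s,q_k(s))\,da_k(s),\qquad
I(g)=\int\ind\{Y(s)>t\}\,g(s,t)\,d\Gamma(s,t),\qquad W=I(1).
\]
The margins of $Y$ are continuous, so by Fubini's theorem the graph of $Y$ is almost surely $\Gamma$-null. For each $\eta>0$ and large $k$, $I_k(g)$ lies between the $\Gamma_k$-integrals of $g$ over the open set $\{t<Y(s)-\eta\}$ and over the closed set $\{t\le Y(s)+\eta\}$. The portmanteau theorem, followed by $\eta\to0$, gives $I_k(g)\to I(g)$ and $W_k\to W$ almost surely.

By \eqref{eq:ties}, $\E[I_k(g)/W_k]=\int g\,d\Gamma_k$. The ratio is at most $\sup g$ and vanishes when $W_k=0$. It converges on $\{W>0\}$, and \eqref{eq:small} shows that $\prob(W=0<W_k)\to0$. Hence $\E[I(g)/W;\,W>0]=\int g\,d\Gamma$. As $g$ is arbitrary,
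\[
\E[\ind\{Y(s)>t\}/W;\,W>0]=1\quad\text{for $\Gamma$-a.e.\ }(s,t).
\]
Moreover $\int\prob(Y(s)>t,\,W=0)\,d\Gamma=\E[W;\,W=0]=0$. Therefore
\begin{equation}\label{eq:G}
G(s,t):=\E[\ind\{Y(s)>t\}/W]=1\quad\text{for $\Gamma$-a.e.\ }(s,t).
\end{equation}

\smallskip\noindent\emph{Step 3: the limit is a graph.} For any random variable $W$ with values in $[0,c]$, $c<1$, define $G$ as in \eqref{eq:G} and put $q_W(s)=\inf\{t:G(s,t)\le1\}$. By Fatou's lemma $G$ is lower semicontinuous, and it is nonincreasing in $t$. So the closed set $\{G\le1\}$ is the epigraph of $q_W$, and $q_W$ is lower semicontinuous, possibly taking the value $+\infty$. It is bounded below, because $G(s,t)\ge\prob(\min Y>t)/c$. If $G(s,t)=1$ and $t'<t$, then \ref{B1} gives
\[
G(s,t')\ge1+\prob(t'<Y(s)\le t)>1.
\]
Thus $G(s,t)=1$ implies $t=q_W(s)$.

By \eqref{eq:G}, $\Gamma$ is the image of $a$ under $s\mapsto(s,q_W(s))$. Then $W=a(\{Y>q_W\})$, and $q_W$ is finite and solves \eqref{eq:H} almost everywhere. The same argument shows that every solution agrees almost everywhere with a lower semicontinuous function that is bounded below. Integrating \eqref{eq:H} against $a$ gives $\prob(W>0)=|a|$, which is the calibration statement.

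\smallskip\noindent\emph{Step 4: non-crossing and uniqueness.} Let $a\le a'$, and let $q,q'$ be solutions for $a,a'$, with $q'$ lower semicontinuous and bounded below. Suppose that $D=\{q<q'\}$ has $a(D)>0$. Put $E=\{Y>q\}$ and $E'=\{Y>q'\}$. By Fubini's theorem,
\[
\E\varphi_a(D\mid E)=a(D),\qquad
\E\varphi_a(D\mid E')\ge\int_D\E\psi_s^{a'}(E')\,da(s)=a(D).
\]
By \eqref{eq:share}, the two shares are almost surely equal. However, $q'$ is an increasing limit of continuous functions. So there are $y\in C(\Scal)$ and $\eta>0$ such that $y+\eta\le q'$ everywhere and $a(D\cap\{y-\eta>q\})>0$. On the event $\|Y-y\|<\eta$, the set $E'$ is empty while $a(D\cap E)>0$. This event has positive probability by \ref{B1}, a contradiction.

Hence $q\ge q'$ $a$-a.e., and the case $a=a'$ gives uniqueness. All subsequential limits of $(\Gamma_k)$ therefore coincide, which proves \eqref{eq:graph}.

\smallskip\noindent\emph{Step 5: coverage.} With inequalities understood on $\supp a_k$, \eqref{eq:ties} gives $\prob(Y_k<q_k)\le1-|a_k|\le\prob(Y_k\le q_k)$. So for each $\eta>0$,
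\[
\prob(Y+\eta\le q_k)-o(1)\le1-|a_k|\le\prob(Y-\eta\le q_k)+o(1).
\]
Both probabilities are within $\kappa(\eta)$ of $\prob(Y\le q_k)$, and \ref{B2} completes the proof.
\end{proof}

The remaining proofs use a standard martingale inequality. Let $\xi_i\in[0,1]$ be $\Fcal_i$-measurable and put $m_i=\E[\xi_i\mid\Fcal_{i-1}]$. By convexity, $\E[e^{\theta\xi_i}\mid\Fcal_{i-1}]\le\exp\{(e^\theta-1)m_i\}$ for real $\theta$. Iterating and applying Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\prob\Bigl(\theta\sum_{i=1}^n\xi_i-(e^\theta-1)\sum_{i=1}^nm_i\ge z\Bigr)\le e^{-z}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Let $f:C(\Scal)\to[0,1]$ be continuous and put $\xi_i=w_i(x)f(Y_i)$. For $0<\epsilon\le1$ we have $0\le e^{\pm\epsilon}-1\mp\epsilon\le\epsilon^2$, so \eqref{eq:chernoff} with $\theta=\pm\epsilon$ gives
\[
\prob\Bigl(\Bigl|\sum_i(\xi_i-m_i)\Bigr|\ge\epsilon N(x)+z/\epsilon\Bigr)\le2e^{-z}.
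\]
As $N(x)\to\infty$, it follows that $\sum_i(\xi_i-m_i)/N(x)\to0$ in probability. The ratio $\sum_im_i/N(x)$ is an average of values $\int f\,dP_{x'}$ with $\|x'-x\|\le b_n$, so it tends to $\int f\,dP_x$.

Countably many such $f$ determine weak convergence on the separable space $C(\Scal)$. Hence every subsequence has a further subsequence along which $\widehat P_x\to P_x$ weakly, almost surely. Apply Theorem~\ref{thm:field}(ii) to each such realization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Interpret quantiles at levels $\alpha\ge1$ as $-\infty$. Put $z=\log(2pm\ell/\delta)$, and let $I_\epsilon=\{\min(\alpha_0e^{k\epsilon},\alpha_1):k=0,1,\dots\}$. This set has at most $\ell$ elements. Fix $x^\circ\in\chi_m$, $\alpha\in I_\epsilon$ and $s\in\Scal$, and put
\[
\xi_i=\nu_{\min}\,w_i(x^\circ)\,\psi_s^\nu(\{Y_i>H(\alpha\mid x^\circ)\})\in[0,1],\qquad
M_\pm=\nu_{\min}N(x^\circ)\,\alpha e^{\pm\beta}.
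\]
By \ref{A1} and \ref{A2}, $M_-\le\sum_im_i\le M_+$.

If $\sum_i\xi_i\ge e^\epsilon M_+$, the random quantity in \eqref{eq:chernoff} with $\theta=\epsilon$ is at least
\[
(\epsilon e^\epsilon-e^\epsilon+1)M_+\ge\epsilon^2M_+/2.
\]
If $\sum_i\xi_i\le e^{-\epsilon}M_-$, the one with $\theta=-\epsilon$ is at least
\[
(1-e^{-\epsilon}-\epsilon e^{-\epsilon})M_-=\epsilon^2M_-\int_0^1te^{-\epsilon t}\,dt\ge\epsilon^2M_-/4.
\]
Under \eqref{eq:N} both lower bounds are at least $z$, since $4e^\beta<11$. A union bound shows that, with probability at least $1-\delta$,
\[
\alpha e^{-\beta-\epsilon}<\int\psi_s^\nu(\{y>H(\alpha\mid x^\circ)\})\,d\widehat P_{x^\circ}(y)<\alpha e^{\beta+\epsilon}
\]
for all $s\in\Scal$, all $\alpha\in I_\epsilon$, and all $x^\circ$ satisfying \eqref{eq:N}.

Almost surely no observation ties with one of these finitely many thresholds. Lemma~\ref{lem:comparison}, applied to $\widehat P_{x^\circ}$, therefore gives
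\[
\Hhat(\alpha e^{\beta+\epsilon}\mid x^\circ)\le H(\alpha\mid x^\circ)\le\Hhat(\alpha e^{-\beta-\epsilon}\mid x^\circ),\qquad\alpha\in I_\epsilon.
\]
Both $H$ and $\Hhat$ are nonincreasing in the level, so
\begin{equation}\label{eq:sample}
\Hhat(\alpha e^{\beta+2\epsilon}\mid x^\circ)\le H(\alpha\mid x^\circ)\le\Hhat(\alpha e^{-\beta-2\epsilon}\mid x^\circ),\qquad\alpha\in I.
\end{equation}
Next apply Lemma~\ref{lem:comparison} to the law $P_{x^\circ}$ and $q=H(\alpha\mid x)$. By \ref{A2},
\begin{equation}\label{eq:bias}
H(\alpha e^{\beta+\epsilon}\mid x^\circ)\le H(\alpha\mid x)\le H(\alpha e^{-\beta-\epsilon}\mid x^\circ),\qquad\alpha\in I.
\end{equation}
Combining \eqref{eq:bias} at level $\alpha$ with \eqref{eq:sample} at levels $\alpha e^{\pm(\beta+\epsilon)}$ gives \eqref{eq:band}. Combining \eqref{eq:bias} at levels $\alpha e^{\pm r}$ with \eqref{eq:sample} at levels $\alpha e^{\pm(\beta+2\epsilon)}$ gives \eqref{eq:accuracy}.
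\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(i) Assumption \ref{A2} holds with $I=[\alpha/2,2\alpha]$ and $\beta=Lr_n$. Each $N(x^\circ)$ is binomial with mean at least $c_dnb^d$, for some $c_d>0$, and $nb^d=p\log n/r_n^2$. Since $m=O(n)$ and $r_n\to0$, the binomial Chernoff bound shows that all these counts exceed $c_dnb^d/2$ with probability tending to one. Take $\delta=1/n$ and $\epsilon=C_1r_n$. Then $\log(2pm\ell/\delta)=O(\log n)$ and $\nu_{\min}=1/p$, so \eqref{eq:N} holds throughout $\chi_m$ if $C_1$ is large. Now \eqref{eq:accuracy} gives the claim with $C=2L+3C_1$.

\smallskip\noindent(ii) Suppose the locations are independent with continuous margins. By symmetry the least element in Lemma~\ref{lem:least} has equal coordinates. By calibration, the harmonic quantile at level $u$ then has marginal exceedance probability $\pi(u)=1-(1-u)^{1/p}$. For $u\le1/2$ we have $\pi(u)\ge u/p$ and $\pi'(u)\le2/p$. Hence
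\begin{equation}\label{eq:elasticity}
|\log\pi(\alpha e^{\pm r})-\log\pi(\alpha)|\le2r,\qquad0\le r\le\log2.
\end{equation}

Put $\pi_0=\pi(1/2)\le\min\{1/2,1/p\}$. Let $g=1$ on $(1-\pi_0,1]$ and $g=-\pi_0/(1-\pi_0)$ on $[0,1-\pi_0]$. Then $|g|\le1$, $\int g=0$ and $\int g^2\le2/p$. Let
\[
h=c_0\min\{1,p\log n/n\}^{1/(2\gamma+d)},\qquad\theta_0=Lh^\gamma/2,
\]
with $c_0\le1$ small enough that $\theta_0\le1/2$. Choose $M\ge h^{-d}$ points $x_l\in\chi$ at mutual distance at least $h$, and put $\theta_l(x)=(L/2)(h-\|x-x_l\|)_+^\gamma$ for $l=1,\dots,M$.

Under hypothesis $(l,s)$, the locations are independent given $X=x$. Location $s$ has density $1+\theta_l(x)g$ on $[0,1]$, and the others are uniform. The log-density changes by at most $2|\theta_l(x)-\theta_l(x')|\le L\|x-x'\|^\gamma$ between $x$ and $x'$, so all $pM$ hypotheses belong to $\mathcal C_p$.

Under $(l,s)$, and for $u\le1/2$, the quantity $1-H(u\mid x_{l'})(s')$ equals $\pi(u)/(1+\theta_0)$ if $(l',s')=(l,s)$, and equals $\pi(u)$ otherwise. Put $r=\theta_0/8$, so that $4r<\log(1+\theta_0)$. If $\Delta(\hat q)<r$, then \eqref{eq:elasticity} shows that $(l,s)$ is the unique maximizer of $\hat q(x_{l'})(s')$. Such an estimator therefore identifies the hypothesis.

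Bound the Kullback--Leibler divergence of each observation by the $\chi^2$ divergence. The divergence of the sample law under any hypothesis from the law with all locations uniform is then at most
\[
\mathrm{KL}=n(2h)^d\,\theta_0^2\,\frac2p\le2^{d-1}L^2c_0^{2\gamma+d}\log n.
\]
Whether or not $p\log n\le n$, we have $pM\ge(n/\log n)^{d/(2\gamma+d)}$. By Fano's inequality \citep[see][Chapter~2]{Tsy09}, any rule for identifying the hypothesis has maximal error probability at least $1-(\mathrm{KL}+\log2)/\log(pM)$. This exceeds $1/2$ if $c_0$ is small and $n$ is large. Finally, $r=(Lc_0^\gamma/16)\min\{r_n,1\}$.
\end{proof}

\end{document}
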